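# The Value of Aggregation Planning for Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoning planner decides, for each question, how the sampled answers and their reward scores will be aggregated. We ask how many samples this decision can save. We assume that the scores of the correct answer stochastically dominate those of each wrong answer, and we compare one fixed, label-free rule with a planner that knows everything about the question. If the planner chooses among $M$ neutral monotone aggregators, it saves at most a factor of order $\log M$, and this order is attained. The matching rule returns the *least* frequent answer that some aggregator selects consistently. If the planner may choose any neutral monotone aggregator of $N$ samples, its worst-case saving is $(\log N)^{4/7+o(1)}$ for every fixed number of answers. With Gaussian scores, the saving is bounded when the variances are equal and infinite when they may differ.

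## 1 Introduction

A language model is often run several times on one question, and a reward model scores each run. An aggregator then selects the output by counting votes, summing scores, or taking the highest score. Nguyen et al. (2025) show that these three choices succeed under different conditions. Their planner, EPIC, learns from labeled questions to pick a reasoning method, including its aggregator, before any answer is generated.

Yet the aggregator is the one part of a reasoning method that can wait until the samples exist. The samples do not reveal which aggregator was right, but they carry information about both the generator and the reward model. This raises our question: *how many more samples does one fixed rule need in order to solve every question that a perfect planner solves by choosing the aggregator?*

Some assumption is necessary, because two aggregators can converge to different answers on the same distribution. We assume only that the reward model does not favor a wrong answer at any score threshold. The correct answer may be rare, and the scores may be uninformative or have a different distribution for every question.

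**Contributions.** We determine the value of planning in three settings.

- For a universe of $M$ monotone aggregators, the worst-case value is a factor $\Theta(\log M)$, whatever the number of answers.
- For the universe of all monotone aggregators and a fixed number of answers, it is $(\log N)^{4/7}$ up to powers of $\log\log N$. This is our main result. The lower bound holds even if the planner only rescales the scores before summing them.
- In the Gaussian score model of Nguyen et al., it is bounded in $N$ for equal variances and infinite otherwise.

Section 2 reviews earlier work, Section 3 states the results, and Section 4 describes the rules that attain them. Appendix A contains all proofs.

## 2 Related Work

**Aggregation and planning.** Majority voting (Wang et al., 2023), score summation and score maximization are analyzed separately by Nguyen et al. (2025). Yano et al. (2026) classify the limits of score maximization by the tails of the scores. Huang et al. (2025) and Di et al. (2025) prove minimax guarantees in terms of coverage and reward error.

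Two works are closest to our question. Kuang et al. (2025) calibrate voting weights on labeled data, and report that the best weights vary widely between questions and are hard to predict. Rakhsha et al. (2025) return the most likely output of best-of-$N$, estimated by resampling, and our first rule uses their idea of examining an aggregator's output distribution. Neither work gives a guarantee against the best aggregator for each question, and we know of no earlier one. Prelec et al. (2017) also select minority answers, using the respondents' predictions of one another.

**Adaptive testing.** Our problem reduces to deciding which of two stochastically ordered distributions is larger, nearly as efficiently as the best monotone test. Known prices of adaptation in testing include iterated logarithms (Spokoiny, 1996), and the squared testing radius of the monotone cone in dimension $d$ is of order $\sqrt{\log d}$ (Wei et al., 2019). Stochastic order permits alternatives far from monotone, and we obtain a larger exponent. We use multiscale scanning (Dümbgen and Spokoiny, 2001), second-moment bounds for mixtures (Ingster and Suslina, 2003), and moment matching (Lepski et al., 1999; Wu and Yang, 2019).

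## 3 Probabilistic Analysis of the Value of Planning

A *question* has $K\ge2$ possible answers, of which one, denoted $\star$, is correct. Samples are independent pairs $(Y,S)$. The answer $Y$ equals $k$ with probability $p_k$, and the score $S$ then has law $F_k$. The question is **aligned** if

$$F_\star(s,\infty)\ge F_k(s,\infty)\qquad\text{for all }s\in\mathbb R\text{ and all }k.$$

An *aggregator* with budget $N$ is a possibly randomized map from $N$ samples to an answer. It is *neutral* if it commutes with renaming the answers. We call it **monotone** if it is neutral and, for every answer $a$, none of the following changes lowers its probability of returning $a$:

1. raising the score of a sample with answer $a$;
2. lowering the score of a sample with another answer;
3. changing the answer of a sample to $a$.

Neutrality stops the planner from simply naming the answer. With uniform tie-breaking, Majority_Vote and PRM_Max (the answer with the highest score) are monotone. So is every *weighted vote*, which maximizes $\sum_{i:Y_i=k}w(S_i)$ over $k$ for a nondecreasing $w\ge0$. For nonnegative scores, the score sum PRM_Vote is the case $w(s)=\max(s,0)$.

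An aggregator **solves** a question if it returns $\star$ with probability at least $3/4$. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\delta\in(0,1/4]$.

### 3.1 Planning over a Finite Universe

**Theorem 3.1 (Finite universe).** *Fix $M$ monotone aggregators with budgets at most $N$. One rule, using $CN\log(M/\delta)$ samples, returns $\star$ with probability at least $1-\delta$ on every aligned question that one of them solves.*

*Conversely, let $M$ be sufficiently large and $N\ge24\cdot2^M$. There are $M$ weighted votes with budget $N$ such that any rule solving all the aligned questions that they solve needs $cN\log M$ samples.*

The upper bound does not depend on $K$. In particular, choosing among Majority_Vote, PRM_Vote and PRM_Max at a given budget is worth only a constant factor.

### 3.2 Planning over All Monotone Aggregators

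Call a question *$N$-solvable* if some monotone aggregator with budget at most $N$ solves it. That aggregator may be designed with full knowledge of the question. Let $n^*(N,K)$ be the smallest budget of a single aggregator, monotone or not, that solves every aligned $N$-solvable question. The value of planning is

$$\mathrm{Val}(N,K)=n^*(N,K)/N.$$

**Theorem 3.2 (Upper bound).** *For sufficiently large $N$, one rule using*

$$CN(\log N)^{4/7}(\log\log N)^4\,\log\frac{\min\{K,N\}}{\delta}$$

*samples returns $\star$ with probability at least $1-\delta$ on every aligned $N$-solvable question.*

**Theorem 3.3 (Lower bound).** *For sufficiently large $N$, consider any aggregator with budget at most*

$$cN(\log N)^{4/7}(\log\log N)^{-12/7}.$$

*There is an aligned question, with two answers and scores in $[0,1]$, on which its accuracy is at most $0.51$ while a weighted vote with budget $N$ has accuracy at least $0.99$.*

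Adding answers of probability zero extends Theorem 3.3 to every $K$. Therefore

$$\boxed{\mathrm{Val}(N,K)=(\log N)^{4/7+o(1)}}$$

for each fixed $K\ge2$, and more generally whenever $\log K\le(\log N)^{o(1)}$.

### 3.3 Planning with Gaussian Scores

Let $F_k=\mathcal N(\mu_k,\sigma_k^2)$. Such a question is aligned exactly when the variances are equal and $\mu_\star=\max_k\mu_k$.

**Theorem 3.4 (Gaussian scores).** *For aligned Gaussian questions, the conclusion of Theorem 3.2 holds with $CN\log(\min\{K,N\}/\delta)$ samples. If we require only $\mu_\star=\max_k\mu_k$, then for large $N$ no rule of any budget solves all $N$-solvable Gaussian questions.*

## 4 Aggregation without a Planner

### 4.1 The Least Frequent Endorsed Answer

The rule of Theorem 3.1 draws $R=\lceil C\log(M/\delta)\rceil$ batches of $N$ samples and runs all $M$ aggregators on each batch. An answer is *endorsed* if some aggregator returns it on at least two thirds of the batches. The rule then draws $RN$ fresh samples and returns the endorsed answer that occurs least often among them.

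The reason is that a wrong answer has no score advantage over $\star$. It can therefore win consistently only by being more frequent than $\star$.

### 4.2 A Direction Test

The monotone aggregators are too numerous for this approach, so we compare two score distributions directly. Say that a finite measure $\nu$ *covers* $\mu$ if $\nu(s,\infty)\ge\mu(s,\infty)$ for all $s$. With $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, define

$$D(\mu,\nu)^2=\inf\{H^2(\mu,\mu')+H^2(\nu,\nu'):\ \nu'\text{ covers }\mu'\},$$

where $\mu',\nu'$ range over finite measures. Taking $\mu'=0$ shows that $D\le1$ for probability measures.

**Proposition 4.1 (Direction test).** *Let $L$ be a sufficiently large integer and $n\le2^L$. There is a symmetric test that receives $n$ scores from each of two laws $F,G$, and either names one of them or abstains. If $F$ covers $G$, it names $G$ with probability at most $1/10$. If in addition*

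$$nD(F,G)^2\ge\Gamma:=CL^{4/7}(\log L)^4,$$

*it names $F$ with probability at least $9/10$.*

The test sorts the scores and groups their ranks into about $L$ dyadic blocks. In each block it estimates the gap between the two tail functions, and also that gap multiplied by its squared local increments. Both quantities have the sign we seek.

### 4.3 Inference by Duels

Set $L=\lceil2\log_2N\rceil$. A *duel* between answers $a$ and $b$ uses a batch of $n_0=\lceil C\Gamma N\rceil$ samples. If the rarer of the two occurs $n$ times, we run the direction test on the first $n$ scores of each. The named answer wins, and if the test abstains, the more frequent answer wins.

The rule of Theorem 3.2 lists the answers seen in $\lceil256N\log(2/\delta)\rceil$ preliminary samples. It holds all duels between listed answers on each of $\lceil C\log(\min\{K,N\}/\delta)\rceil$ fresh batches. It returns the answer that beats every other listed answer on most batches, or an arbitrary answer if there is none.

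### 4.4 Discussions

**Discussion 1 (Origin of the exponent).** The following is intuition only. Suppose the tail gap has one bump in each block, of height $h$ in noise units and relative width $\omega$. A planner that knows the locations obtains a squared signal-to-noise ratio of $Lh^2$. Without the locations, the linear statistic gains $h\omega$ per block and the cubic statistic gains $h^3/\sqrt\omega$. The worst width is $\omega=h^{4/3}$, where both equal $h^{7/3}$. Detection requires $Lh^{7/3}\gtrsim\sqrt L$, that is, $Lh^2\gtrsim L^{4/7}$.

**Discussion 2 (What planning still provides).** Our comparison fixes the generator and a maximum budget. A planner can also choose the generator, spend less on easy questions, and recognize questions where the reward model is misleading. Theorem 3.4 shows that sampling cannot replace the last ability.

**Discussion 3 (Limitations).** The two main bounds differ by a power of $\log\log N$, and we do not know whether the dependence on $K$ in Theorem 3.2 is needed. Votes with negative weights, as used by Kuang et al. (2025), are not monotone. We report no experiments, and the direction test is not tuned for practical budgets.

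## 5 Conclusion

When the scores are aligned, a fixed rule can solve every question that a perfect choice of monotone aggregator solves. The optimal overhead is $\Theta(\log M)$ against $M$ aggregators and, for a fixed number of answers, $(\log N)^{4/7+o(1)}$ against all of them. Neither rule uses labeled data or the text of the question.

## A Proofs of Sections 3 and 4

We use Proposition A.1 of Nguyen et al. (2025): if $p_a>p_b$, then among $n$ samples

$$\Pr(a\text{ occurs no more often than }b)\le e^{-n(\sqrt{p_a}-\sqrt{p_b})^2}.\tag{1}$$

### A.1 Analysis of Monotone Aggregators

**Proposition A.1 (Separation).** *Suppose a monotone aggregator with budget at most $N$ returns $a$ with probability at least $1/2+\gamma$, where $\gamma>0$. Then for every $b\ne a$,*

$$\frac{\gamma}{2\sqrt N}\le D(p_aF_a,p_bF_b)\le(\sqrt{p_a}-\sqrt{p_b})_++\sqrt{\min\{p_a,p_b\}}\,D(F_a,F_b).$$

*Proof.* Consider first a sample law $Q$ in which the score measure of $b$ covers that of $a$. Let $Q'$ be $Q$ with the two names exchanged. Order $\{a,b\}\times\mathbb R$ by listing the $b$-samples by decreasing score, followed by the $a$-samples by increasing score. By changes 1–3, moving one sample up this order cannot lower the probability of returning $a$.

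The covering condition says that $Q'$ stochastically dominates $Q$ on this ordered set, and the two laws agree elsewhere. Replacing one sample at a time and then using neutrality gives

$$\Pr\nolimits_Q(\text{return }a)\le\Pr\nolimits_{Q'}(\text{return }a)=\Pr\nolimits_Q(\text{return }b).$$

Hence $\Pr_Q(\text{return }a)\le1/2$.

Now let $P$ be the true law. Replace $p_aF_a$ and $p_bF_b$ by $\mu'$ and $\nu'$, where $\nu'$ covers $\mu'$, to obtain a finite measure $\tilde Q$. If $\tilde Q=0$, then $H(P,\tilde Q)=1$. Otherwise its normalization $Q$ satisfies $H(P,Q)\le2H(P,\tilde Q)$, and

$$\gamma\le\mathrm{TV}(P^N,Q^N)\le\sqrt N H(P,Q)\le2\sqrt NH(P,\tilde Q).$$

This proves the first inequality.

For the second, let $G'$ cover $F'$ and put $p=\min\{p_a,p_b\}$. If $p_a\ge p_b$, use the pair $(pF',pG')$ and the triangle inequality. Otherwise use $(pF',\,pG'+(p_b-p)F_b)$, noting that adding a common measure to both arguments does not increase $H$. ∎

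*Proof of the upper bound in Theorem 3.1.* Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the outputs of each aggregator. With probability at least $1-2Me^{-cR}$, every empirical output frequency is within $1/12$ of its expectation. Then $\star$ is endorsed, and each endorsed answer $b$ is returned by some aggregator with probability at least $7/12$.

For such an answer $b\ne\star$, alignment gives $D(F_b,F_\star)=0$. Proposition A.1 then yields $\sqrt{p_b}-\sqrt{p_\star}\ge1/(24\sqrt N)$. At most $M$ answers are endorsed, so by (1) the last step fails with probability at most $Me^{-R/576}$. ∎

### A.2 Analysis of the Direction Test

Assume that $F$ covers $G$. Put $\tau=n/(C\log L)$, and abstain if $\tau<1$. That case cannot occur when $nD(F,G)^2\ge\Gamma$. A *copy* consists of independent Poisson$(\tau)$ numbers of scores from $F$ and from $G$. We use $O(\log L)$ independent copies, and the $n$ available scores suffice except with probability $O(1/L)$.

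Let $\mu=\tau(F+G)$. Give each score $s$ an independent uniform tie-breaker $v\in[0,1]$, and map it to $u=\mu(s,\infty)+v\mu\{s\}$. A copy becomes two independent Poisson processes on $[0,2\tau]$, with densities $f,g$ satisfying $f+g=1$. Append simulated points with $f=g=1/2$ on $(2\tau,\infty)$, and define

$$\Delta(u)=\int_0^u(f-g).$$

This function is nonnegative by covering, is $1$-Lipschitz, and vanishes for $u\ge2\tau$.

For a given copy, let $V(u)$ count all points in $[0,u]$, and let $W(u)$ be the number of $F$-points minus the number of $G$-points there. The test knows the order of all points, so it can evaluate $V$ and $W$ at any point of any copy. We have $\mathbb EW=\Delta$ and $\mathrm{Var}\int w\,dW=\int w^2$. By the inequalities of Bernstein and Doob, for $t\ge1$,

$$\sup_{x\le u\le x+y}|(W-\Delta)(u)-(W-\Delta)(x)|\le C(\sqrt{yt}+t)\tag{2}$$

with probability at least $1-2e^{-t}$. The same bound holds for $V(u)-u$.

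For $j\in\mathbb Z$, put $h_j=2^{-j/2}\max_{[2^j,2^{j+1}]}\Delta$. Then $h_j^2\le2^{j+2}$, and $h_j=0$ for $j\ge L$.

**Proposition A.2 (Distance bound).** *We have $\tau D(F,G)^2\le2\sum_jh_j^2$.*

*Proof.* Let $\phi=2^{1-j/2}h_j$ on $[2^{j-1},2^j)$. Then $\int_0^u\phi\ge\Delta(u)$ for every $u$, and $\int\phi^2=2\sum_jh_j^2$. On $[0,2\tau]$, set

$$f'=f(1-\phi)_+,\qquad g'=g(1+\phi)+f(\phi-1)_+.$$

Since $f'-g'=f-g-\phi$, we have $\int_0^ug'\ge\int_0^uf'$. Moreover,

$$(\sqrt{f'}-\sqrt f)^2+(\sqrt{g'}-\sqrt g)^2\le\phi^2.$$

For $\phi\le1$ this follows from $|\sqrt{1\pm\phi}-1|\le\phi$. For $\phi>1$ the left side is at most $|f'-f|+|g'-g|=\phi$.

Map $u$ back to its score and divide the measures by $\tau$. This map is nonincreasing, so the image of $g'$ covers that of $f'$. It also does not increase Hellinger distances. ∎

*Proof of Proposition 4.1.* Let $\Lambda=A\log L$ for a large absolute constant $A$. Each step below uses fresh copies.

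**Step 1: Scan.** Apply (2) on $[0,2^i]$ for $0\le i\le L$. With probability $1-O(1/L)$, both $|W(u)-\Delta(u)|$ and $|V(u)-u|$ are at most $\frac1{10}\sqrt{\Lambda(u+\Lambda)}$ for all $u\le2\tau$.

If $|W|\ge\sqrt{\Lambda(V+\Lambda)}$ somewhere on $[0,2\tau]$, the test stops and follows the sign of $W$ at the first such point. On the event above, this never names $G$. It names $F$ whenever $\Delta(u)>2\sqrt{\Lambda(u+\Lambda)}$ for some $u$. We may therefore assume

$$\Delta(u)\le2\sqrt{\Lambda(u+\Lambda)}\quad\text{for all }u.\tag{3}$$

Together with $h_j^2\le2^{j+2}$, this gives $h_j^2\le12\Lambda$.

**Step 2: Grids.** Let $U_1<U_2<\cdots$ be the points of a copy, and let $j_0=\lceil10\log_2L\rceil$. For $j_0\le j\le L$, define the block $B_j=[U_{2^j},U_{2^{j+1}}]$. For each level $0\le\ell\le\lceil2\log_2L\rceil$, put $\omega=2^{-\ell}$ and divide $B_j$ into cells at

$$t_i=U_{2^j(1+i\omega)},\qquad0\le i\le1/\omega.$$

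The gaps between the $U_i$ are independent unit exponentials. So with probability $1-O(1/L)$, the value $U_{2^{j_0}}$ and all cell lengths are within a factor $2$ of their expectations. Condition on such grids. Then $B_j\subset[2^{j-1},2^{j+2}]$, and the blocks cover $[2^{j_0+1},2^L]$.

On $B_j$, write $\theta=2^{-j/2}\Delta$, $\hat\theta=2^{-j/2}W$ and $\bar h_j=\max_{B_j}\theta$. By (3),

$$\bar h_j^2\le20\Lambda,\qquad\sum_{j\in\mathbb Z}h_j^2\le C\Lambda^2+C\sum_{j=j_0}^L\bar h_j^2.\tag{4}$$

For a fixed pair $(j,\ell)$, put $d_i=\theta(t_i)-\theta(t_{i-1})$ and $s_i=\theta(t_i)+\theta(t_{i-1})$. Since $\theta\ge0$, we have $s_i\ge|d_i|$. Define

$$\mathrm{lin}=\omega\sum_is_i,\qquad\mathrm{en}=\omega^{-1/2}\sum_id_i^2,\qquad\mathrm{cub}=\omega^{-1/2}\sum_is_id_i^2,$$

$$\mathrm{osc}=\max_i\max_{u\in[t_{i-1},t_i]}|\theta(u)-\theta(t_{i-1})|.$$

**Step 3: Locating large increments.** By (2), with probability $1-O(1/L)$, a copy estimates every increment in the definition of $\mathrm{osc}$ within $\sqrt{\Lambda\omega}$, for all $(j,\ell)$ simultaneously. Here we use that there are $O(L^3)$ cells and that $\omega2^j\ge\Lambda$.

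For each $(j,\ell)$, let $u_1,u_2$ be the endpoints of the increment with the largest estimated absolute value. They can be taken to be observed points. On the event above,

$$\mathrm{loc}:=\theta(u_1)+\theta(u_2)\ge(\mathrm{osc}-2\sqrt{\Lambda\omega})_+.\tag{5}$$

**Step 4: Screening.** Two copies give independent unbiased estimates $\hat d_i',\hat d_i''$ of $d_i$, each with variance at most $2\omega$. Put $X_i=\omega^{-1/2}\hat d_i'\hat d_i''$. At a fixed level these variables are independent across cells and blocks, and

$$\mathbb EX_i=\omega^{-1/2}d_i^2,\qquad\sum_i\mathrm{Var}X_i\le\sum_i(4\omega+4d_i^2)\le4(1+\mathrm{en}).\tag{6}$$

We *keep* $(j,\ell)$ if the median of $C\log L$ independent versions of $\sum_iX_i$ is at most $7$. By the inequalities of Chebyshev and Hoeffding, with probability $1-O(1/L)$ every median is within $4\sqrt{1+\mathrm{en}}$ of $\mathrm{en}$. Then every pair with $\mathrm{en}\le1$ is kept, and every kept pair has $\mathrm{en}\le29$. Condition on successful outcomes of Steps 3 and 4.

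**Step 5: The statistic and its variance.** Using fresh variables $X_i$ and one further copy $\hat\theta$, set

$$T_{j\ell}=\hat\theta(u_1)+\hat\theta(u_2)+\sum_i(\omega+\mathbf 1_{\rm kept}X_i)\big(\hat\theta(t_i)+\hat\theta(t_{i-1})\big),\qquad T=\sum_{j,\ell}T_{j\ell}.$$

Then $\mathbb ET_{j\ell}=\mathrm{loc}+\mathrm{lin}+\mathbf 1_{\rm kept}\,\mathrm{cub}$, a sum of nonnegative terms.

Fix $\ell$ and let $T_\ell=\sum_jT_{j\ell}$. By (4) and (6), $\mathrm{Var}\,\mathbb E[T_\ell\mid X]\le C\Lambda L$.

Given $X$, we can write $T_\ell=\int w\,dW$ with $w=\sum_jw_j$. The function $w_j$ vanishes beyond $2^{j+2}$. At each $u$, the quantity $2^{j/2}w_j(u)$ is a number in $[0,4]$ plus, if the pair is kept, a combination of the $X_i$ with coefficients in $[0,2]$. Thus (6) gives $\mathbb Ew_j(u)^2\le C2^{-j}$. Minkowski's inequality then gives $\mathbb Ew(u)^2\le C/(1+u)$, so

$$\mathbb E\,\mathrm{Var}(T_\ell\mid X)=\int_0^{2^{L+2}}\mathbb Ew(u)^2\,du\le CL.$$

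Summing standard deviations over the $O(\Lambda)$ levels yields

$$\sqrt{\mathrm{Var}\,T}\le v_0:=C\Lambda^{3/2}\sqrt L.$$

The test names $F$ if $T\ge10v_0$, names $G$ if $T\le-10v_0$, and abstains otherwise. Since $\mathbb ET\ge0$, it names $G$ with total probability at most $1/100+O(1/L)$.

**Step 6: The mean.** Let $e_j=\sum_\ell\mathbb ET_{j\ell}$. We claim that

$$e_j\ge c\Lambda^{-2}\bar h_j^{7/3}\qquad\text{whenever }\bar h_j\ge L^{-1/2}.\tag{7}$$

Write $h=\bar h_j$, and let $\ell_1$ be the first level with $\omega\le h^2/(36\Lambda)$. This level exists for large $L$. Because $h^2\le20\Lambda$, all levels $\ell\le\ell_1$ have $\omega\ge h^2/(72\Lambda)$.

*Case 1: some $\ell\le\ell_1$ has $\mathrm{osc}\ge3\sqrt{\Lambda\omega}$.* By (5), $e_j\ge\sqrt{\Lambda\omega}\ge h/9$.

*Case 2: Case 1 fails, and some $\ell\le\ell_1$ has $\mathrm{en}>1$.* At this level,

$$\sqrt\omega<\sum_id_i^2\le3\sqrt{\Lambda\omega}\sum_is_i.$$

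Hence $e_j\ge\mathrm{lin}\ge\omega/(3\sqrt\Lambda)\ge ch^2\Lambda^{-3/2}$.

*Case 3: both cases fail.* All levels $\ell\le\ell_1$ are then kept. Let $m_\ell$ be the maximum of $\theta$ over the grid points of level $\ell$. Since $\mathrm{osc}\le h/2$ at level $\ell_1$, we have $m_{\ell_1}\ge h/2$.

For $\ell\le\ell_1$, the bound $\mathrm{lin}\le e_j$ gives $m_\ell\le2^\ell e_j$. The bound $\mathrm{cub}\le e_j$ gives $|d_i|^3\le s_id_i^2\le2^{-\ell/2}e_j$. Each new grid point is adjacent to a point of the previous level, so $m_\ell\le m_{\ell-1}+2^{-\ell/6}e_j^{1/3}$. Consequently,

$$h/2\le2^\ell e_j+C2^{-\ell/6}e_j^{1/3}$$

for every $\ell\le\ell_1$. For larger integers $\ell$ this holds by the first term alone. Either $e_j>1$, or we can choose $2^\ell$ within a factor $2$ of $e_j^{-4/7}$ and obtain $h\le Ce_j^{3/7}$.

In each case, $h^2\le20\Lambda$ now implies (7).

Blocks with $\bar h_j<L^{-1/2}$ contribute at most $1$ to $\sum_j\bar h_j^{7/3}$. By (7) and Hölder's inequality,

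$$\mathbb ET\ge c\Lambda^{-2}\Big(L^{-1/6}\Big(\sum_j\bar h_j^2\Big)^{7/6}-1\Big).$$

Suppose $nD(F,G)^2\ge\Gamma$. Proposition A.2 and (4) give $\sum_j\bar h_j^2\ge C'L^{4/7}\Lambda^3$, where $C'$ can be made as large as we wish through the constant in $\Gamma$. Then $\mathbb ET\ge20v_0$. By Chebyshev's inequality, the test names $F$ with total probability at least $99/100-O(1/L)$. ∎

*Proof of Theorem 3.2.* For large $N$ we have $n_0\le2^L$. Fix $b\ne\star$, and put $p=\min\{p_\star,p_b\}$. Proposition A.1 with $\gamma=1/4$ shows that

$$\sqrt{p_\star}-\sqrt{p_b}\ge\frac1{16\sqrt N}\qquad\text{or}\qquad pD(F_\star,F_b)^2\ge\frac1{256N}.$$

In both cases $p_\star\ge1/(256N)$, so $\star$ is listed with probability at least $1-\delta/2$. Given the answers in a batch, the scores are independent with laws $F_k$, so Proposition 4.1 applies conditionally.

In the first case, the test names $b$ with probability at most $1/10$. By (1), $\star$ is more frequent than $b$ with probability at least $9/10$.

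In the second case, $n_0p$ exceeds a large constant, so both counts are at least $n_0p/2$ with probability at least $9/10$. Then $nD(F_\star,F_b)^2\ge\Gamma$, and the test names $\star$ with probability at least $9/10$.

Thus $\star$ wins each duel with probability at least $4/5$. At most $\min\{K,\lceil256N\log(2/\delta)\rceil\}$ answers are listed. Hoeffding's inequality over the batches and a union bound over these answers finish the proof. ∎

*Proof of Theorem 3.4.* For equal variances, let $x=(\mu_\star-\mu_b)/\sigma\ge0$. Then

$$D(F_\star,F_b)\le\min\{1,H(F_\star,F_b)\}\le\min\{1,x/2\}.$$

Replace the direction test by a sign test on $n$ pairs of scores, which abstains unless one side leads by more than $3\sqrt n$. The expected lead of $\star$ is at least $cn\min\{1,x\}$. By Hoeffding's inequality, Proposition 4.1 now holds with constant $\Gamma$ and any $n$, and the preceding proof applies.

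For the second statement, take $p=(0.9,0.1)$, $F_1=\mathcal N(0,1)$ and $F_2=\mathcal N(0,4)$. As $N\to\infty$, Majority_Vote returns answer $1$ with probability tending to one. PRM_Max returns answer $2$ with probability tending to one, since the largest score of answer $k$ is $(1+o_P(1))\sigma_k\sqrt{2\log N}$. Declaring either answer correct therefore gives an $N$-solvable question. The two questions have the same sample law, so no rule solves both. ∎

### A.3 Lower Bounds

Let $\phi:[0,1]\to[-1,1]$ have a nonnegative primitive $\Delta(u)=\int_0^u\phi$ with $\Delta(1)=0$. Draw $U$ uniformly on $[0,1]$, set $S=1-U$, and let $Y=\pm1$ with probabilities $(1\pm\phi(U))/2$. With correct answer $+1$, this question is aligned. So is its *mirror image*, which uses $-\phi$ and has correct answer $-1$.

For a Poisson$(n)$ sample, the likelihood ratio against $\phi=0$ is $Z_\phi=\prod_i(1+Y_i\phi(U_i))$. Under $\phi=0$,

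$$\mathbb EZ_\phi Z_\psi=\exp\Big(n\int\phi\psi\Big).\tag{8}$$

Below, $\|\cdot\|$ is the $L^2$ norm under this law. Observations in disjoint intervals are independent.

**One block.** Fix an integer $m\ge2$ and put $z=m^{-1/4}$. Divide $I_j=[2^{-j},2^{1-j}]$ into thirds, and divide the middle third into $m+1$ cells of length $l_j=2^{-j}/(3(m+1))$. Put $\varepsilon_j=z/\sqrt{nl_j}$, and assume that $\varepsilon_j\le1$.

For $x\in\{0,1\}^m$, with $x_0=x_{m+1}=0$, let $\phi_x=\varepsilon_j(x_i-x_{i-1})$ on the $i$th cell and $\phi_x=0$ elsewhere. Its primitive lies in $[0,\varepsilon_jl_j]$, and attains the upper value if $x\ne0$.

Let $\rho$ equal $\varepsilon_j/(m+1)$ on the first third, $-\varepsilon_j/(m+1)$ on the last third, and $0$ elsewhere. Its primitive equals $\varepsilon_jl_j$ on the middle third. Hence both $\phi_x$ and $\rho-\phi_x$ have nonnegative primitives that vanish outside $I_j$.

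**Proposition A.3 (A nearly symmetric prior).** *Let $\kappa\ge1$ be an integer with $\kappa^2\le m$. There is a prior on the functions $\phi_x$ and $\rho-\phi_x$ that selects some $\phi_x$ with $x\ne0$ with probability at least $0.15$. The resulting law of the observations in $I_j$ and its mirror image satisfy*

$$H^2\le C(2^{-\kappa}+\kappa^4m^{-7/2}).$$

*Proof.* Markov's polynomial inequality gives

$$|P(1/m)-P(0)|\le\frac{2\kappa^2}{m}\max_{[0,1]}|P|$$

for every polynomial $P$ of degree at most $\kappa$. By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\xi_+-\xi_-$ on $[0,1]$ of total variation at most $2\kappa^2/m$. Taking $P=1$ shows that $\xi_+$ and $\xi_-$ have a common mass $\zeta\le\kappa^2/m\le1$. The measures

$$\alpha=\delta_{1/m}+\xi_-,\qquad\beta=\delta_0+\xi_+$$

therefore have equal moments up to order $\kappa$.

Given $\eta\in[0,1]$, let $x$ have independent Bernoulli$(\eta)$ coordinates. The prior is the sum of three parts, divided by $2(1+\zeta)$:

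- the function $\phi_x$, with $\eta$ weighted by $\alpha$;
- the zero function, with weight $1$;
- the function $\rho-\phi_x$, with $\eta$ weighted by $\xi_+$.

The atom at $1/m$ yields a nonzero $\phi_x$ with probability at least $(1-e^{-1})/4>0.15$.

Put $A_\eta=\mathbb E_xZ_{\phi_x}$ and $\bar A_\eta=\mathbb E_xZ_{-\phi_x}$. Let $Z_+$ and $Z_-$ be the likelihood ratios of the mixture and its mirror image. Both are at least $1/4$, so $H^2\le\|Z_+-Z_-\|^2$. Since $A_0=\bar A_0=1$, and $\rho$ and $\phi_x$ have disjoint supports,

$$2(1+\zeta)(Z_+-Z_-)=\int(A_\eta-\bar A_\eta)\,d(\alpha-\beta)+(Z_\rho-1)\int\bar A_\eta\,d\xi_+-(Z_{-\rho}-1)\int A_\eta\,d\xi_+.\tag{9}$$

By (8), $\langle A_\eta,A_{\eta'}\rangle=\langle\bar A_\eta,\bar A_{\eta'}\rangle=\mathbb Ee^{z^2Q}$, where $x,x'$ are independent with parameters $\eta,\eta'$ and

$$Q=\sum_{i=1}^mx_i(2x_i'-x_{i-1}'-x_{i+1}').$$

Given $x'$, the coefficients of the $x_i$ lie in $[-2,2]$ and sum to $x_1'+x_m'\in[0,2]$. Hoeffding's lemma gives $\mathbb Ee^{tQ}\le\exp(2|t|+mt^2/2)$. Because $mz^4=1$, it follows that $\mathbb Ee^{2z^2|Q|}\le2e^6$. In particular, $\|A_\eta\|\le C$.

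The moment $\mathbb EQ^r$ is a polynomial of degree at most $r$ in $\eta$. So the terms of order $r\le\kappa$ in the exponential series vanish when integrated against $\alpha-\beta$. The remaining terms sum in absolute value to at most $2^{-\kappa}\mathbb Ee^{2z^2|Q|}$. Thus the first term of (9) has squared norm at most $C2^{-\kappa}$.

Finally, $n\int\rho^2=2z^2/(m+1)$, so (8) gives $\|Z_{\pm\rho}-1\|^2\le Cm^{-3/2}$. By independence, each of the other two terms has squared norm at most $Cm^{-3/2}\zeta^2\le C\kappa^4m^{-7/2}$. ∎

*Proof of Theorem 3.3.* Set

$$J=\lfloor\tfrac12\log_2N\rfloor,\qquad\kappa=\lceil2\log_2J\rceil,\qquad m=\lceil(C_1J\kappa^4)^{2/7}\rceil,\qquad n=c_1NJm^{-3/2}.$$

Then $n/N$ has order $(\log N)^{4/7}(\log\log N)^{-12/7}$. For large $N$ we have $\kappa^2\le m$ and $\varepsilon_j\le1$ for all $j\le J$.

Draw $\phi$ independently on $I_1,\dots,I_J$ from Proposition A.3, and set it to zero elsewhere. Squared Hellinger distance is subadditive over independent blocks. So for large $C_1$ and $N$, the full mixture is within total variation $1/100$ of its mirror image.

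An aggregator with budget at most $n/2$ can be run on the Poisson sample with probability $1-o(1)$. Its accuracy, averaged over $\phi$ and a fair choice between the question and its mirror image, is therefore at most $0.505+o(1)$.

Let $\mathcal G$ be the set of blocks that use a nonzero $\phi_x$. With probability $1-o(1)$, we have $|\mathcal G|\ge J/8$. For $j\in\mathcal G$, choose $t_j\in I_j$ with $\Delta(t_j)=\varepsilon_jl_j$, and define the nondecreasing weight

$$w(s)=\sum_{j\in\mathcal G}2^{j/2}\,\mathbf 1\{s\ge1-t_j\}.$$

Then

$$\mathbb E[Yw(S)]=\frac{|\mathcal G|\,z}{\sqrt{3(m+1)n}},\qquad\mathbb Ew(S)^2\le\sum_{j,j'\in\mathcal G}2^{1-|j-j'|/2}\le C|\mathcal G|.$$

By Chebyshev's inequality, this weighted vote with $N$ samples errs with probability at most $Cnm^{3/2}/(NJ)=Cc_1$. The same holds on the mirror image. Choose $c_1$ so that $Cc_1\le0.01$.

Conditioning on $|\mathcal G|\ge J/8$ changes the average accuracy of the given aggregator by $o(1)$. Some question in this event therefore gives it accuracy at most $0.51$. ∎

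*Proof of the lower bound in Theorem 3.1.* Put $n=N(\log M)/48$. For $1\le j\le M$, let $\psi_j$ equal $\sqrt{24\cdot2^j/N}$ on the first half of $I_j$, its negative on the second half, and zero elsewhere. Then $|\psi_j|\le1$ and $n\int\psi_j^2=\frac12\log M$.

By (8), the uniform mixture over $j$ has $\chi^2$-divergence $(\sqrt M-1)/M$ from the law with $\phi=0$, and so does its mirror image. The two mixtures are thus within total variation $M^{-1/4}$. For large $M$, no rule with at most $n/2$ samples solves all $2M$ questions.

On the other hand, take $w_j(s)=\mathbf 1\{s\ge1-\frac32\cdot2^{-j}\}$. Under $\pm\psi_j$,

$$\frac{(\mathbb E[Yw_j(S)])^2}{\mathbb Ew_j(S)^2}=\frac4N.$$

By Chebyshev's inequality, the $j$th weighted vote with budget $N$ solves both of these questions. ∎
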